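\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{pb}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\begin{frontmatter}

\title{Growth thresholds for global stabilization of linear systems with bounds on all derivatives of the feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a stabilizable linear time-invariant system with no eigenvalue in the open right half-plane and at least one on the imaginary axis. We ask when a single smooth static feedback can stabilize it globally while keeping the $j$-th time derivative of the control below a prescribed value $R_j>0$ for every $j\geq0$. Let $\omega_*$ be the largest modulus of an eigenvalue on the imaginary axis. If $\omega_*=0$, as for integrator chains, this is possible if and only if $\liminf R_j^{1/j}>0$. If $\omega_*>0$, it is possible when $jR_j/\omega_*^j\to\infty$ and impossible when $\sum R_j/\omega_*^j<\infty$. In particular, positive geometric bounds $R_j=R\Omega^j$ can be met exactly when $\Omega\geq\omega_*$. If local exponential stability is also required, the necessary and sufficient condition is $R_j^{1/j}/\log j\to\infty$, whatever the value of $\omega_*$. These results address a question of Laporte, Chaillet and Chitour, who treated finitely many derivatives.
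\end{abstract}

\begin{keyword}
Global stabilization \sep Bounded controls \sep Rate saturation \sep Band-limited signals \sep Integrator chains \sep Oscillators.
\end{keyword}
\end{frontmatter}

\section{Introduction}

An actuator can deliver neither arbitrarily large nor arbitrarily fast signals, and a design that ignores these limits may lose stability. For linear time-invariant (LTI) systems, limits on the amplitude alone are well understood. A bounded globally stabilizing feedback exists precisely when the system is stabilizable and has no exponentially unstable mode \cite{SSY}. Such feedbacks can be built from nested saturations \cite{Teel,SSY} or by scheduling a linear gain as a function of the state \cite{Meg}.

Limits on the rate of the control have been treated semiglobally in \cite{LMF,SSS} and by backstepping in \cite{FP}. Constraints on derivatives of the control have also been studied, under the name of inertial controls, with Korobov's controllability function method \cite{Kor,KS}. The work closest to ours is that of Laporte, Chaillet and Chitour. Given an integer $p$ and positive numbers $R_0,\dots,R_p$, they construct a globally stabilizing static feedback whose $j$-th time derivative stays below $R_j$ for all $j\leq p$. They did so for integrator chains and single-input skew-symmetric systems in \cite{LCC0,LCC1}, and for every LTI system that can be stabilized by bounded inputs in \cite{LCC2}. Their feedbacks depend on $p$. In \cite[Section 5]{LCC0} and \cite[Section 1]{LCC2} they ask for one smooth feedback that respects prescribed bounds at all orders. We are not aware of an earlier answer.

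In this paper we show that the answer depends on the growth of the sequence $(R_j)$, and we identify two thresholds. The first is geometric and is set by the highest undamped frequency $\omega_*$ of the plant. For integrator chains we characterize all sequences that can be imposed. When $\omega_*>0$, the sequence $\omega_*^j(j+1)^{-a}$ can be imposed if $a<1$ and cannot if $a>1$. The second threshold, $(\log j)^j$, governs smooth feedbacks that also ensure local exponential stability. Here we obtain a complete characterization for every system that is stabilizable by bounded inputs and not already asymptotically stable. The dimension, the number of inputs and the Jordan structure are arbitrary.

Geometric bounds force every closed-loop control signal to be band-limited, which is hard to arrange by writing down a formula for the feedback. We therefore construct the trajectories first. We find $n$ band-limited motions whose normalized linear combinations sweep out strictly nested ellipsoids, and we read the feedback off this family. Defining a feedback through an implicit family of ellipsoids is the idea behind \cite{Kor,Meg}, and generating motions by differentiating an output is the idea of flatness \cite{FLMR}. Our contribution is to make the family band-limited, nested and smooth at the origin at the same time. For exponential stability we instead average the flow of a scheduled feedback against a kernel, as one does to produce analytic vectors \cite{Nel}. The sequence $(\log j)^j$ is known to be the threshold for the existence of such kernels, by work of Debrouwere and Vindas \cite{DV}.

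Section \ref{sec:main} formulates the problem and the three theorems. Section \ref{sec:proofs} proves them. Section \ref{sec:ex} applies them to the triple integrator and to the harmonic oscillator.

\textbf{Notations.} Smooth means $C^\infty$. We write $\norm{\cdot}$ for the Euclidean and induced norms, $\norm{\cdot}_r$ for the norm of $L^r(\R)$, $I$ for identity matrices and $\jb{\tau}:=(1+\tau^2)^{1/2}$. Time derivatives are denoted by a dot or by $D$, and differentials in the state by $d$. The Fourier transform is $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$, and the \emph{spectrum} of a tempered function $f$ is the support of $\hat f$. We fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The constant $C$ may change from line to line and never depends on the index $j$.

\section{Statement of the main results}\label{sec:main}

\subsection{Problem statement}

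Consider the system
\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad x\in\R^n,\quad u\in\R^m.
\end{equation}
As in \cite{LCC1}, an eigenvalue of $A$ on the imaginary axis is called \emph{critical}. We make the following assumption.
\begin{itemize}
\item[(H)] The pair $(A,B)$ is stabilizable, no eigenvalue of $A$ has positive real part, and at least one is critical.
\end{itemize}
The first two conditions are necessary for global stabilization by bounded inputs. If only the third fails, the feedback $u=0$ meets all bounds. We set
\[
\omega_*:=\max\{|\lambda|:\lambda\text{ is a critical eigenvalue of }A\}.
\]
The next definition is the case $p=\infty$ of the $p$-bounded feedback laws of \cite{LCC1}.

\begin{defi}
Let $(R_j)_{j\in\N}$ be a sequence of positive numbers. A smooth map $\nu:\R^n\to\R^m$ is \emph{$\infty$-bounded by $(R_j)$} if, along every solution of
\begin{equation}\label{cl}
\dot x=Ax+B\nu(x),
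\end{equation}
the signal $U(t):=\nu(x(t))$ satisfies $\norm{U^{(j)}(t)}\leq R_j$ for all $t\geq0$ and all $j\geq0$.
\end{defi}

\begin{pb}
Find the positive sequences $(R_j)$ for which some feedback, $\infty$-bounded by $(R_j)$, makes the origin of \eqref{cl} globally asymptotically stable (GAS).
\end{pb}

We call these sequences \emph{feasible}. If the feedback can be chosen so that the origin is also locally exponentially stable (LES), we call them \emph{exponentially feasible}.

\subsection{Multiple integrators}

Our first result solves the problem when zero is the only critical eigenvalue. This covers integrator chains of any length.

\begin{theo}\label{th1}
Assume (H) and $\omega_*=0$. A positive sequence $(R_j)$ is feasible if and only if $\liminf_{j\to\infty}R_j^{1/j}>0$.
\end{theo}

Thus the bounds may even decay at an arbitrary geometric rate.

\subsection{Systems with oscillatory modes}

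\begin{theo}\label{th2}
Assume (H) and $\omega_*>0$, and let $(R_j)$ be a positive sequence.
\begin{itemize}
\item[(i)] If $jR_j/\omega_*^j\to\infty$, then $(R_j)$ is feasible.
\item[(ii)] If $(R_j)$ is feasible, then $\liminf R_j^{1/j}\geq\omega_*$ and $\sum_jR_j/\omega_*^j=\infty$.
\item[(iii)] If $n=2$ and $(R_j)$ is feasible, then $jR_j/\omega_*^j$ is unbounded.
\end{itemize}
\end{theo}

Together, the two theorems settle the geometric case, including its endpoint.

\begin{coro}
Assume (H) and let $R,\Omega>0$. The sequence $(R\Omega^j)$ is feasible if and only if $\Omega\geq\omega_*$. In particular, one constant can bound the control and all its derivatives if and only if $\omega_*\leq1$.
\end{coro}

\begin{remark}
By (iii), the factor $j$ in (i) cannot be replaced by one that grows faster. For $n=2$, the condition in (i) is necessary and sufficient among sequences for which $jR_j/\omega_*^j$ has a limit in $[0,\infty]$. Theorem \ref{th2} is nevertheless not a full characterization. It leaves open some sequences with $\liminf R_j^{1/j}=\omega_*$, such as $\omega_*^j/(j+1)$ when $n>2$.
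\end{remark}

\subsection{Local exponential stability}

Under the feedbacks constructed for Theorems \ref{th1} and \ref{th2}, the critical part of the state decays like $t^{-1/2}$. The next result gives the exact price of exponential convergence.

\begin{theo}\label{th3}
Assume (H). A positive sequence $(R_j)$ is exponentially feasible if and only if
\begin{equation}\label{logc}
\lim_{j\to\infty}\frac{R_j^{1/j}}{\log j}=\infty.
\end{equation}
\end{theo}

\begin{remark}
Any finite list $R_0,\dots,R_p$ can be continued by $R_j=j!$, so Theorem \ref{th3} contains the existence of $p$-bounded stabilizers proved in \cite{LCC1,LCC2}. Those papers give closed-form feedbacks, and \cite{LCC2} also proves robustness to small disturbances. Our feedbacks are defined implicitly, and we make no robustness claim.
\end{remark}

\section{Proof of the main results}\label{sec:proofs}

\subsection{Preliminaries}

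We use the following classical inequalities. A bounded function $f$ with spectrum in $[-\sigma,\sigma]$ extends to an entire function. It satisfies Bernstein's inequality $\norm{\dot f}_\infty\leq\sigma\norm{f}_\infty$ and, for nonreal $z$,
\begin{equation}\label{poisson}
\log|f(z)|\leq|\mathrm{Im}\,z|\Big(\sigma+\frac1\pi\int_\R\frac{\log|f(t)|}{|t-z|^2}\,dt\Big);
\end{equation}
see \cite[Chapters 6 and 11]{Boas}. Kolmogorov's inequality \cite{Kol} states that, if $f$ and $f^{(j)}$ are bounded on $\R$, then
\begin{equation}\label{kol}
\norm{f^{(r)}}_\infty\leq2\norm{f}_\infty^{1-r/j}\norm{f^{(j)}}_\infty^{r/j},\qquad0\leq r\leq j.
\end{equation}
Finally, a Schwartz function $K$ satisfies the Carlson--Beurling inequality
\begin{equation}\label{carl}
\norm{K}_1^2\leq C\norm{\hat K}_2\norm{\hat K'}_2 .
\end{equation}
It follows from Plancherel's identity and the Cauchy--Schwarz inequality with weight $c+t^2/c$, after optimizing $c>0$.

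Two reductions apply to all the existence statements. First, replacing $\nu(x)$ by $c\nu(x/c)$ multiplies all trajectories and controls by $c>0$. It therefore suffices to obtain $\norm{U^{(j)}(t)}\leq CR_j$, with $C$ independent of $j$, $t$ and the trajectory.

Second, as in \cite{SSY,LCC2}, write $A=\diag(A_s,A_c)$ with $A_s$ Hurwitz and all eigenvalues of $A_c$ critical. The $x_c$-subsystem is controllable. Suppose that a smooth feedback of $x_c$, vanishing at $0$, makes it GAS. Then $x_s$ obeys a Hurwitz linear system whose input tends to zero, and is uniformly small when $x_c(0)$ is small. So the full system is GAS. The LES property is inherited as well, because the linearization is block triangular. Hence, in Sections \ref{ss:band} and \ref{ss:exp}, \emph{we assume that $(A,B)$ is controllable and that all eigenvalues of $A$ are critical}.

\subsection{Band-limited stabilizers}\label{ss:band}

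We prove here the sufficiency in Theorem \ref{th1} and item (i) of Theorem \ref{th2}. Three lemmas are needed. The first turns a matrix solution of \eqref{sys} into a feedback.

\begin{lem}\label{lem:frame}
Let $\Phi:\R\to\R^{n\times n}$ and $W:\R\to\R^{m\times n}$ be smooth, with $\dot\Phi=A\Phi+BW$. Assume the following.
\begin{itemize}
\item[(a)] For all $t$, $\Phi(t)$ is invertible and $D(\Phi\Phi^T)(t)$ is negative definite. Moreover, $\Phi(t)^{-1}\to0$ as $t\to-\infty$.
\item[(b)] There are $\delta>0$, orthogonal matrices $\Theta(t)$ and smooth matrix functions $\Phi_0,W_0$ on $[0,1]$, with $\Phi_0(0)$ invertible, such that for $t\geq1/\delta$ and $s=1/(\delta t)$,
\[
\Phi(t)=\sqrt s\,\Phi_0(s)\Theta(t),\qquad W(t)=\sqrt s\,W_0(s)\Theta(t).
\]
\end{itemize}
Then there is a smooth feedback $\nu$ with $\nu(0)=0$ that makes \eqref{cl} GAS. Along each nonzero trajectory, $U(t)=W(t+t_0)\theta$ for some $t_0\in\R$ and some unit vector $\theta$.
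\end{lem}

\begin{proof}
Let $Q=\Phi\Phi^T$ and $x\neq0$. The function $t\mapsto\norm{\Phi(t)^{-1}x}^2=x^TQ^{-1}x$ has derivative $-x^TQ^{-1}\dot QQ^{-1}x>0$. It tends to $0$ at $-\infty$. It tends to $\infty$ at $+\infty$, since $\Phi(t)\to0$ by (b). It thus equals $1$ at a unique time, which depends smoothly on $x$. Hence $(t,\theta)\mapsto\Phi(t)\theta$ is a diffeomorphism from $\R\times\{\norm\theta=1\}$ onto $\R^n\setminus\{0\}$. Define
\[
\nu(\Phi(t)\theta):=W(t)\theta,\qquad\nu(0):=0.
\]
This map is smooth away from $0$. For $0<\norm\xi\leq1$, take $t=1/(\delta\norm\xi^2)$ and $\theta=\Theta(t)^T\xi/\norm\xi$. By (b),
\[
\nu\big(\Phi_0(\norm\xi^2)\xi\big)=W_0(\norm\xi^2)\xi,
\]
and this also holds for $\xi=0$. The map $\xi\mapsto\Phi_0(\norm\xi^2)\xi$ is a local diffeomorphism at $0$, so $\nu$ is smooth there too.

The nonzero solutions of \eqref{cl} are the curves $\Phi(t+t_0)\theta$, which tend to $0$. The solid ellipsoids $\{\Phi(t)\theta:\norm\theta\leq1\}$ are forward invariant and form a basis of neighbourhoods of $0$. Hence the origin is GAS.
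\end{proof}

Call a smooth function $a$ on $\R$ \emph{slow} if $a^{(r)}(\tau)=O(\jb\tau^{\eta-r})$ for all $r\geq0$ and $\eta>0$. Sums and products of slow functions are slow. The second lemma shows that a slowly modulated sinusoid is band-limited up to a negligible error.

\begin{lem}\label{lem:band}
Let $\mathcal I$ be a compact interval. Let $a$ and $\varpi$ be slow, with $\varpi$ taking values in the interior of $\mathcal I$ and $1/\mathrm{dist}(\varpi(\tau),\partial\mathcal I)=O(\jb\tau^\eta)$ for all $\eta>0$. For $0<\delta\leq1$, set
\[
f_\delta(t):=a(\delta t)\exp\Big(i\int_0^t\varpi(\delta s)\,ds\Big).
\]
Then there are smooth functions $e_\delta$ such that $f_\delta-e_\delta$ has spectrum in $\mathcal I$ and
\begin{equation}\label{negl}
|e_\delta^{(r)}(t)|\leq C_{r,N}\,\delta^N\jb t^{-N}\qquad\text{for all }r,N\in\N,
\end{equation}
with constants independent of $\delta$.
\end{lem}

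\begin{proof}
For $\xi\notin\mathcal I$, set $\phi(\tau,\xi):=\int_0^\tau\varpi-\xi\tau$ and $La:=\partial_\tau\big(ia/(\varpi-\xi)\big)$. By assumption, $|\varpi(\tau)-\xi|\geq c_\eta\jb\xi\jb\tau^{-\eta}$ for every $\eta>0$. Leibniz's rule then gives, uniformly in $\xi\notin\mathcal I$ and for every $\eta>0$,
\[
\partial_\xi^r\partial_\tau^l(\varpi-\xi)^{-1}=O(\jb\xi^{-1}\jb\tau^{\eta-l}),\qquad
\partial_\xi^rL^Na=O(\jb\xi^{-N}\jb\tau^{\eta-N}).
\]
For $N\geq2$ we have, on $\R\setminus\mathcal I$,
\[
\hat f_\delta(\xi)=\delta^{N-1}\int_\R(L^Na)(\tau,\xi)\,e^{i\phi(\tau,\xi)/\delta}\,d\tau.
\]
If $a$ has compact support, this follows from $N$ integrations by parts. In general, apply it to $a(\tau)\chi(|\tau|/b)$, which is slow uniformly in $b\geq1$, and let $b\to\infty$. The left side converges as a distribution and the right side by dominated convergence.

Differentiating under the integral gives $|\hat f_\delta^{(r)}(\xi)|\leq C_{r,N}\delta^{N-1-r}\jb\xi^{-N}$ for $\xi\notin\mathcal I$ and $N\geq r+2$. In particular, the restriction of $\hat f_\delta$ to each of the two half-lines is smooth up to the endpoint. By Seeley's theorem \cite{See}, there is a linear operator extending smooth functions from a closed half-line to $\R$, which is continuous for locally uniform convergence of all derivatives. Apply it on both sides and use fixed cutoffs inside $\mathcal I$. This gives a function $\hat e_\delta$ that equals $\hat f_\delta$ off $\mathcal I$, and whose Schwartz seminorms are all $O(\delta^N)$ for every $N$. Its inverse Fourier transform satisfies \eqref{negl}.
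\end{proof}

The third lemma improves Bernstein's inequality at the edge of the band.

\begin{lem}\label{lem:edge}
Let $\omega>0$, and let $f$ be a smooth tempered function with spectrum in $[0,\omega]$ such that $v:=\dot f-i\omega f$ is bounded. Then, for all $j\geq1$ and $t_0\in\R$,
\[
\norm{v^{(j)}}_\infty\leq C\omega^j\Big(\frac1j\sup_{t\geq t_0}|f(t)|+\sup_{t\leq t_0}|v(t)|\Big),
\]
where $C$ depends only on $\omega$.
\end{lem}

\begin{proof}
We may assume that the right side is finite and, by rescaling time, that $\omega=1$. Let $\hat K_j(\xi):=(i\xi)^j\chi(j(\xi-1))\chi(-4\xi)$. This function equals $(i\xi)^j$ near $[0,1]$, so $v^{(j)}=K_j*v$. It is supported in $[-1/2,1+2/j]$, and
\[
|\hat K_j(\xi)|+j^{-1}|\hat K_j'(\xi)|\leq Ce^{-j|\xi-1|/3}.
\]
Applying \eqref{carl} to $\hat K_j$ and to $i(\xi-1)\hat K_j$ gives $\norm{K_j}_1\leq C$ and $\norm{\dot K_j-iK_j}_1\leq C/j$.

Let $f_1(t):=f(t)$ for $t\geq t_0$ and $f_1(t):=e^{i(t-t_0)}f(t_0)$ for $t<t_0$. Then $\dot f_1-if_1=v\mathbf 1_{t>t_0}$, so
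\[
v^{(j)}=(\dot K_j-iK_j)*f_1+K_j*(v\mathbf 1_{t\leq t_0}).
\]
The estimate follows.
\end{proof}

We now construct $\Phi$ and $W$. Fix $\beta\in(0,1)$ smaller than the modulus of every nonzero eigenvalue of $A$. If $\omega_*=0$, we also take $\beta<\liminf R_j^{1/j}$. If $\omega_*>0$, we set $\lambda_j:=jR_j/\omega_*^j$ for $j\geq1$, so that $\lambda_j\to\infty$.

\medskip\noindent\emph{Step 1: motions with a frozen parameter.}
Use the real Jordan form to identify $\R^n$ with an orthogonal sum of blocks. A \emph{real block} is $\R^k$ with $A=J$, and we set $\omega=0$ on it. A \emph{complex block} is $\C^k$ with $A=i\omega I+J$ and $\omega>0$. In each block the coordinates are indexed by $q=0,\dots,k-1$, with $(Jz)_0=0$ and $(Jz)_q=z_{q-1}$ for $q\geq1$. When blocks are assembled, complex matrices are regarded as real linear maps.

For $\eps>0$ we define block diagonal matrices $\Delta$, $\Sigma$ and $T$. On every block,
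\[
\Lambda:=\diag\big(q(q+1)\big)_{0\leq q<k},\qquad\Delta:=\eps^{-\Lambda}.
\]
On a complex block,
\[
\Sigma:=\diag(-i\eps^{2l+1})_{0\leq l<k},\qquad T_{ql}:=\eps^{-l(l+1)}(-i\eps^{2l+1})^{l-q}.
\]
On a real block, let $S:=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For each even $l\leq k-2$, let $\Sigma$ act on the coordinates $(l,l+1)$ as $\eps^{2l+2}S$, and set
\[
(T_{ql},T_{q,l+1}):=\eps^{-l(l+1)}\,(1,0)\,(\eps^{2l+2}S)^{l-q}.
\]
If $k$ is odd, $\Sigma$ is zero on the last coordinate, and the last column of $T$ is that of $\Delta$.

The power of $\eps$ in row $q$ of $\Delta^{-1}T$ is $(q-l)^2$ for column $l$ of a complex block. It is $(q-l)(q-l-1)$ for the columns $(l,l+1)$ of a real block. Since $(1,0)S^{-1}=(0,1)$, it follows that $\Delta^{-1}T$ is polynomial in $\eps$ and equals $I$ at $\eps=0$. By construction, the rows of each block of $T$ satisfy
\begin{equation}\label{rows}
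T_q\Sigma=T_{q-1},\qquad1\leq q\leq k-1.
\end{equation}
Let $\Gamma:=i\omega I+\Sigma$ on each block. The matrices $\Gamma(\eps)$ are skew-symmetric and commute with one another. By \eqref{rows}, the only nonzero row in each block of
\[
V:=T\Gamma-AT
\]
is row $0$, which equals $T_0\Sigma$. As $\Delta_{00}=1$, the row $T_0$ is polynomial in $\eps$. So $V$ is polynomial and $V(0)=0$.

By controllability, $I=\sum_{r<n}A^rBY_r$ for some real matrices $Y_r$. Set $Y(s):=\sum_rY_rs^r$. Since $sI-A$ is a left factor of $A^r-s^rI$, there is a real polynomial matrix $X(s)=\sum_rX_rs^r$ with
\begin{equation}\label{bezout}
(sI-A)X(s)+BY(s)=I.
\end{equation}
The matrix
\[
G_0(\eps):=\Delta^{-1}\Big(T-\sum_rX_rV\Gamma^r\Big)
\]
is polynomial in $\eps$, and $G_0(0)=I$. Choose $\eps_0\in(0,\beta/2]$ such that $\norm{G_0-I}\leq1/4$ on $[0,\eps_0]$, and put
\[
c_1:=\max_{[0,\eps_0]}\norm{dG_0/d\eps},\qquad c_0:=(4\norm\Lambda+2)c_1.
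\]

\medskip\noindent\emph{Step 2: the schedule.}
From now on $\eps$ depends on a slow time $\tau$, and primes denote derivatives in $\tau$. Let $\eps(\tau)$ be smooth and nondecreasing, equal to $\eps_0/\log|\tau|$ for $\tau\leq-3$ and to $\eps_0$ for $\tau\geq0$. Then $\eps$ and $1/\eps$ are slow, and $0\leq\eps'/\eps\leq C/\jb\tau$. For $j\geq1$, pick $\tau_j$ with $\eps(\tau_j)\leq j^{-2}$.

Choose numbers $b_r\geq1$, $r\geq1$, with $b_{r+1}\geq2b_r$ and $\eps(-b_r)\leq e^{-2r}$. If $\omega_*>0$, require also that $-b_r\leq\tau_j$ for each of the finitely many $j$ with $\lambda_j<e^r$. Let $g>0$ be smooth, equal to $|\tau|^{-3/2}$ for $\tau\leq-1$ and to $1/(2\tau)$ for $\tau\geq1$. Define the amplitude
\[
\ell(\tau):=c\exp\Big(-c_0\eps(\tau)-\int_0^\tau g+\sum_{r\geq1}\chi(3+\tau/b_r)\Big),
\]
where $c>0$ is chosen so that $\ell(\tau)=\tau^{-1/2}$ for $\tau\geq1$. The $r$-th term of the sum decreases from $1$ to $0$ on $[-2b_r,-b_r]$. Hence
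\begin{equation}\label{ell1}
\ell'/\ell\leq-c_0\eps'-g,\qquad\lim_{\tau\to-\infty}\ell(\tau)=\infty,
\end{equation}
and $(\log\ell)^{(r)}=O(\jb\tau^{-r})$ for $r\geq1$. Moreover, $\ell(\tau)\leq Ce^{r}$, where $r$ is the number of terms of the sequence $b_1,b_2,\dots$ that are smaller than $-\tau$. The choice of this sequence therefore gives
\begin{equation}\label{ell2}
\ell\leq C\eps^{-1/2},\qquad\text{and}\qquad\ell(\tau_j)\leq C\lambda_j\quad\text{if }\omega_*>0.
\end{equation}
In particular $\ell$ is slow. Also, $1/\ell$ and all its derivatives are $O(\jb\tau^{1/2})$.

\medskip\noindent\emph{Step 3: an exact band-limited solution.}
Let $0<\delta\leq1$ and $\tau=\delta t$, and set
\[
\Theta(t):=\exp\int_0^t\Gamma(\eps(\delta s))\,ds.
\]
This matrix is orthogonal and satisfies $\dot\Theta=\Gamma\Theta$. Each of its time derivatives is bounded uniformly in $\delta$.

Consider the last row of a block of $\ell T\Theta$. In a complex block, its entries have the form treated in Lemma \ref{lem:band}, with $\varpi=\omega-\eps^{2l+1}$ and $\mathcal I=[0,\omega]$. In a real block, they are real parts of such functions, with $\varpi=\eps^{2l+2}$ or $\varpi=0$, and $\mathcal I=[-\beta,\beta]$. Subtract the corrections given by the lemma, or their real parts in a real block. We obtain a row $y(t)$ with spectrum in $\mathcal I$.

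Let $Z(t)$ be block diagonal, with row $q$ of each block equal to
\[
Z_q:=(D-i\omega)^{k-1-q}y.
\]
Set
\begin{equation}\label{defPhi}
F:=\dot Z-AZ,\qquad\Phi:=Z-X(D)F,\qquad W:=Y(D)F.
\end{equation}
The only nonzero row in each block of $F$ is row $0$, which equals $(D-i\omega)Z_0$. By \eqref{bezout}, we have $\dot\Phi=A\Phi+BW$.

To estimate these matrices, let $\mathcal E$ be the class of families $E=E_\delta(\tau)$ of smooth matrix functions with the following two properties:
\begin{itemize}
\item $\norm{E^{(r)}(\tau)}\leq C_{r,\eta}\,\delta\jb\tau^{\eta-1-r}$ for all $r\geq0$ and $\eta>0$, with constants independent of $\delta$;
\item for each $\delta$, the function $s\mapsto E(1/s)$ extends smoothly to $[0,1]$.
\end{itemize}
If $L$ is a matrix whose entries are polynomials in $\eps$ and $1/\eps$, write $\Psi\simeq L$ when $\Psi=\ell\,(L+E)\Theta$ for some $E\in\mathcal E$. In that case
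\[
\dot\Psi=\ell\Big((L+E)\Gamma+\delta(L+E)'+\delta\frac{\ell'}{\ell}(L+E)\Big)\Theta.
\]
All the terms in the large parentheses other than $L\Gamma$ belong to $\mathcal E$. The first property holds because $L$ and $\Gamma$ are slow and $(\ell'/\ell)^{(r)}=O(\jb\tau^{-1-r})$. For the second, note that when $\tau=1/s\geq1$, $\eps$ is constant, $\ell'/\ell=-s/2$ and $\partial_\tau=-s^2\partial_s$. Thus
\begin{equation}\label{rule}
\Psi\simeq L\quad\Longrightarrow\quad\dot\Psi\simeq L\Gamma.
\end{equation}
The same notation and rule apply within a single block.

Let $e_\delta$ be the row of corrections in a block. By \eqref{negl}, every $\tau$-derivative of $\ell(\tau)^{-1}e_\delta(\tau/\delta)\Theta(\tau/\delta)^{-1}$ is $O(\delta^N\jb\tau^{-N})$ for all $N$. This family is thus in $\mathcal E$, being flat at $s=0$. Hence $y\simeq T_{k-1}$. Now \eqref{rule}, \eqref{rows} and \eqref{defPhi} give
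\begin{equation}\label{asym}
Z\simeq T,\qquad F\simeq V,\qquad\Phi\simeq\Delta G_0,\qquad W\simeq\sum_rY_rV\Gamma^r.
\end{equation}

\medskip\noindent\emph{Step 4: the ellipsoids are nested.}
The class $\mathcal E$ is stable under multiplication by $\Delta^{-1}$. So \eqref{asym} gives $\Phi=M\Theta$, where
\[
M:=\ell\Delta G,\qquad G:=G_0(\eps)+E,\qquad E\in\mathcal E.
\]
In particular, $\norm E\leq C\delta\jb\tau^{-1/2}$ and $\norm{E'}\leq C\delta\jb\tau^{-3/2}$. For small $\delta$ we have $\norm{G-I}\leq1/2$. Then $\norm{G^{-1}}\leq2$ and
\[
\norm{G^{-1}\Lambda G-\Lambda}\leq4\norm\Lambda\norm{G-I}\leq4\norm\Lambda(c_1\eps+\norm E).
\]
We also have
\[
M^{-1}M'=\frac{\ell'}{\ell}I-\frac{\eps'}{\eps}G^{-1}\Lambda G+G^{-1}G'.
\]
Since $\Lambda\geq0$ and $\eps'\geq0$, the largest eigenvalue of the symmetric part of $M^{-1}M'$ is at most
\[
\frac{\ell'}{\ell}+c_0\eps'+4\norm\Lambda\frac{\eps'}{\eps}\norm E+2\norm{E'}\leq-g+C\delta\jb\tau^{-3/2},
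\]
where we used \eqref{ell1} and $C$ is independent of $\delta$. The function $g(\tau)\jb\tau^{3/2}$ has a positive lower bound. We can therefore fix $\delta$ so small that the right side is negative for all $\tau$. Then
\[
D(\Phi\Phi^T)=\delta M\big(M^{-1}M'+(M^{-1}M')^T\big)M^T<0.
\]
Moreover, $\norm{\Phi^{-1}}\leq2/\ell\to0$ as $t\to-\infty$. This proves condition (a) of Lemma \ref{lem:frame}. Condition (b) follows from \eqref{asym} and the second property of $\mathcal E$, because $\ell=\sqrt s$ and $\eps=\eps_0$ when $\tau=1/s\geq1$. Here $\Phi_0(0)=\Delta(\eps_0)G_0(\eps_0)$ is invertible. We obtain a smooth globally stabilizing feedback with $\norm{U^{(j)}(t)}\leq\norm{W^{(j)}}_\infty$.

\medskip\noindent\emph{Step 5: the derivative bounds.}
We have $V=O(\eps)$, $T_0=O(1)$ and $\jb\tau^{-1/2}\leq C\eps$. Hence \eqref{asym} and \eqref{ell2} give
\begin{equation}\label{size}
\norm F\leq C\ell\eps\leq C\eps^{1/2},\qquad\norm{Z_0}\leq C\ell\quad\text{in each block}.
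\end{equation}
So $F$ is bounded and band-limited. By Bernstein's inequality applied to $F^{(j)}$, we have $\norm{W^{(j)}}_\infty\leq C\norm{F^{(j)}}_\infty$. It remains to show that $\norm{v^{(j)}}_\infty\leq CR_j$ for each entry $v$ of a block of $F$.

Suppose that the block is real, or complex with $\omega<\omega_*$. Then $\norm{v^{(j)}}_\infty\leq C\max(\beta,\omega)^j$. This is at most $CR_j$, since $\max(\beta,\omega)<\liminf R_j^{1/j}$.

Suppose now that $\omega=\omega_*>0$. Apply Lemma \ref{lem:edge} to the corresponding entry of $Z_0$, with $t_0=\tau_j/\delta$. Using \eqref{size}, the monotonicity of $\ell$ and $\eps$, and \eqref{ell2}, we get for $j\geq1$
\[
\norm{v^{(j)}}_\infty\leq C\omega_*^j\Big(\frac{\ell(\tau_j)}{j}+\eps(\tau_j)^{1/2}\Big)\leq C\omega_*^j\,\frac{\lambda_j+1}{j}\leq CR_j.
\]
The case $j=0$ follows from \eqref{size}. This proves the sufficiency in Theorem \ref{th1} and item (i) of Theorem \ref{th2}.\qed

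\subsection{Exponentially stabilizing feedbacks}\label{ss:exp}

We turn to the sufficiency in Theorem \ref{th3}. The starting point is a variant of Megretski's scheduled feedback \cite{Meg}, built on the parametric Lyapunov equation of \cite{ZDL}.

\begin{lem}\label{lem:seed}
There is a smooth, bounded, globally Lipschitz feedback $\nu_0$, with $\nu_0(0)=0$, that makes the origin GAS and LES and whose partial derivatives of all orders have at most polynomial growth.
\end{lem}

\begin{proof}
For $\gamma>0$, let
\[
P(\gamma):=\Big(\int_0^\infty e^{-\gamma s}e^{-As}BB^Te^{-A^Ts}\,ds\Big)^{-1}.
\]
This matrix is positive definite and rational in $\gamma$, and $P':=dP/d\gamma$ is positive definite. Integrating the $s$-derivative of the integrand gives
\begin{equation}\label{ric}
PA+A^TP+\gamma P=PBB^TP.
\end{equation}
Multiplying by $P^{-1}$ and using $\tr A=0$, we find $\tr(B^TPB)=n\gamma$. Hence $\tr(B^TP'B)=n$. The limit $P_0\geq0$ of $P$ as $\gamma\downarrow0$ thus satisfies $P_0B=0$, and $P_0A=-A^TP_0$ by \eqref{ric}. So $P_0A^rB=0$ for all $r$, and $P_0=0$.

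It follows that $\gamma+x^TP(\gamma)x=1$ has a unique solution $\gamma(x)\in(0,1]$. It is a smooth semialgebraic function of $x$. Set $\nu_0(x):=-B^TP(\gamma(x))x$. Its partial derivatives are continuous and semialgebraic on $\R^n$, and such functions have at most polynomial growth \cite[Section 2.6]{BCR}. We have $\norm{\nu_0}^2\leq n\gamma\,x^TPx\leq n$ and
\[
d\nu_0=-B^TP+\frac{2B^TP'x\,x^TP}{1+x^TP'x}.
\]
This is bounded, because $P\leq P(1)$, $\norm{Px}^2\leq\norm{P(1)}$ and $\norm{B^TP'x}^2\leq n\,x^TP'x$. Along the closed loop, \eqref{ric} gives
\[
(1+x^TP'x)\dot\gamma=\gamma\,x^TPx+\norm{B^TPx}^2>0\qquad(x\neq0).
\]
So $1-\gamma(x)$ is a strict Lyapunov function, and the sets $\{\gamma(x)\geq\gamma_0\}$ are compact for $\gamma_0>0$. This proves GAS. The linearization $A-BB^TP(1)$ is Hurwitz by \eqref{ric}.
\end{proof}

The next lemma is a form of the existence part of the non-triviality theorem of \cite{DV}. We include a direct proof of the statement we need.

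\begin{lem}\label{lem:kernel}
If \eqref{logc} holds, there is a smooth real function $K$ such that $\int K=1$, $K(t)=O(e^{-a|t|})$ for every $a>0$, and $\sup_j\mu^j\norm{K^{(j)}}_1/R_j<\infty$ for every $\mu>0$.
\end{lem}

\begin{proof}
For $j\geq2$, let $\rho_j:=(R_j^{1/j}\log j)^{1/2}$. Then $\rho_j/\log j\to\infty$ and $\rho_j/R_j^{1/j}\to0$. For $r\geq0$, set
\[
h(r):=\sup_{j\geq2}\,j\log^+\frac{r+1}{\rho_j}.
\]
Only indices with $\rho_j<r+1$ contribute, and for every $\eta>0$ they satisfy $j\leq C_\eta e^{\eta r}$. Hence $\log\big(2h(r)+4\log(2+r)\big)\leq\alpha_l+r/l$ for every integer $l\geq1$, with suitable constants $\alpha_l\geq0$.

Let $\psi_0(\xi):=\inf_l(\alpha_l+|\xi|/l)$. This function is even and $1$-Lipschitz. On $[0,\infty)$ it is nondecreasing, concave and $o(\xi)$. So $\psi_0(\xi+r)-\psi_0(\xi)\to0$ as $|\xi|\to\infty$, for each fixed $r$. The entire function
\[
\psi(z):=\pi^{-1/2}\int_\R e^{-(z-r)^2}\psi_0(r)\,dr
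\]
is even and real on $\R$. By dominated convergence,
\[
\psi(\xi+iy)-\psi_0(\xi)=\pi^{-1/2}\int_\R e^{-(iy-r)^2}\big(\psi_0(\xi+r)-\psi_0(\xi)\big)\,dr\longrightarrow0
\]
as $|\xi|\to\infty$, uniformly for bounded $y$. In each horizontal strip we thus have $\mathrm{Re}\,e^{\psi(\xi+iy)}\geq\frac12e^{\psi_0(\xi)}$ for large $|\xi|$.

Define $K$ by $\hat K:=\exp(e^{\psi(0)}-e^\psi)$. Then $K$ is real, $\int K=1$, and
\[
|\hat K(\xi+iy)|\leq C_a\,e^{-h(|\xi|)}(2+|\xi|)^{-2}\qquad(|y|\leq a).
\]
Shifting the inversion integral to the lines $y=\pm a$ gives $K(t)=O(e^{-a|t|})$. For $|y|\leq1$ and $j\geq2$, we have $|\xi+iy|^j\leq(|\xi|+1)^j\leq\rho_j^je^{h(|\xi|)}$. The same shift with $a=1$ then gives $|K^{(j)}(t)|\leq C\rho_j^je^{-|t|}$, and likewise $|\dot K(t)|\leq Ce^{-|t|}$. Since $(\mu\rho_j)^j\leq R_j$ for large $j$, the lemma follows.
\end{proof}

Assume \eqref{logc}. Let $\varphi_t$ be the flow of $f_0(x):=Ax+B\nu_0(x)$, and let $L$ be a Lipschitz constant of $f_0$. Gronwall's lemma gives
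\[
\norm{\varphi_t(x)}\leq e^{L|t|}\norm x,\qquad\norm{d\varphi_t(x)-I}\leq e^{L|t|}-1.
\]
For $r\geq2$, $d^r\varphi_t$ solves a linear equation with bounded coefficient $df_0(\varphi_t)$. Its forcing term is a sum of products of derivatives of $f_0$ at $\varphi_t$ and lower derivatives of $\varphi_t$. By induction and Lemma \ref{lem:seed}, each $x$-derivative of $\varphi_t$ and of $\nu_0\circ\varphi_t$ therefore grows at most exponentially in $|t|$, locally uniformly in $x$.

Let $K_\mu(t):=\mu K(\mu t)$. As $K$ decays faster than every exponential, the maps
\[
H(x):=\int_\R K_\mu(s)\varphi_{-s}(x)\,ds,\qquad\nu_1(x):=\int_\R K_\mu(s)\nu_0(\varphi_{-s}(x))\,ds
\]
are smooth, and they vanish at $0$. Fix $\mu$ so large that
\[
\sup_x\norm{dH(x)-I}\leq\int_\R|K(s)|\,(e^{L|s|/\mu}-1)\,ds\leq\frac12.
\]
Then $H$ is a diffeomorphism of $\R^n$. Set $\nu:=\nu_1\circ H^{-1}$.

Let $x(t)$ be a trajectory of $f_0$, with control $U_0(t)=\nu_0(x(t))$. The flow property gives
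\[
H(x(t))=(K_\mu*x)(t),\qquad\nu(H(x(t)))=(K_\mu*U_0)(t).
\]
Convolution preserves the linear equation \eqref{sys}, so $H(x(t))$ solves \eqref{cl}. Thus $H$ conjugates the two closed loops, and \eqref{cl} is GAS and LES. Finally, every control signal of \eqref{cl} has the form $U=K_\mu*U_0$, so
\[
\norm{U^{(j)}}_\infty\leq\mu^j\norm{K^{(j)}}_1\sup_x\norm{\nu_0(x)}\leq CR_j.
\]
This proves the sufficiency in Theorem \ref{th3}.\qed

\subsection{Necessary conditions}

We return to a general system satisfying (H). Let $\nu$ be $\infty$-bounded by $(R_j)$, and let \eqref{cl} be GAS. Since $\nu$ is bounded, trajectories are defined on all of $\R$. By time invariance, the bounds on $U^{(j)}$ hold on all of $\R$ as well.

Take $w\in\C^n\setminus\{0\}$ with $w^*A=i\omega_*w^*$ and $\norm{w^*B}\leq1$. Along any trajectory, $z:=w^*x$ and $v:=w^*BU$ satisfy
\begin{equation}\label{mode}
\dot z=i\omega_*z+v,\qquad\norm{v^{(j)}}_\infty\leq R_j,\qquad z(t),v(t)\to0\quad(t\to+\infty).
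\end{equation}
If $z(0)\neq0$, then $v\not\equiv0$, for otherwise $|z|$ would be constant.

\begin{proof}[End of the proof of Theorems \ref{th1} and \ref{th2}]
Let $\Omega:=\liminf R_j^{1/j}$. If $\Omega$ is finite, letting $j\to\infty$ along a subsequence in \eqref{kol} gives
\begin{equation}\label{geom}
\norm{v^{(r)}}_\infty\leq2R_0\Omega^r,\qquad r\geq1.
\end{equation}
If $\Omega=0$, then $v$ is constant, hence zero, along every trajectory. This is impossible, and Theorem \ref{th1} is proved.

Now let $\omega_*>0$, and suppose that $\Omega<\omega_*$ or $\sum R_j/\omega_*^j<\infty$. By \eqref{geom} or \eqref{mode}, we have $\sum_j\norm{v^{(j)}}_\infty/\omega_*^{j+1}\leq C$, with $C$ independent of the trajectory. The function
\[
z_*:=-\sum_{j\geq0}(i\omega_*)^{-j-1}v^{(j)}
\]
is then bounded by $C$ and solves $\dot z_*=i\omega_*z_*+v$. So $|z-z_*|$ is constant, and it is at most $C$ because $z\to0$. Thus $|w^*x(0)|\leq2C$ for every initial state, which is absurd. This proves (ii).

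For (iii), let $n=2$ and suppose that $R_j\leq C\omega_*^j/(j+1)$. The map $x\mapsto w^*x$ is now a real isomorphism from $\R^2$ onto $\C$. Fix a nonzero trajectory. It leaves every compact set as $t\to-\infty$, since a GAS equilibrium attracts compact sets uniformly. Hence $\zeta(t):=e^{-i\omega_*t}z(t)$ tends to $0$ at $+\infty$ and to $\infty$ at $-\infty$.

By its Taylor series, $v$ extends to an entire function, and so does $\zeta$, since $\dot\zeta=e^{-i\omega_*t}v$. For $y>0$,
\[
|\dot\zeta(t-iy)|\leq Ce^{-\omega_*y}\sum_{j\geq0}\frac{(\omega_*y)^j}{(j+1)!}\leq C\min\Big(1,\frac1{\omega_*y}\Big).
\]
In particular $y|\dot\zeta|/(1+|\zeta|^2)$ is bounded on the lower half-plane, which means that $\zeta$ is a normal function there. The Lehto--Virtanen theorem \cite{LV} states that a normal meromorphic function with a limit, finite or not, along an arc ending at a boundary point has that value as its angular limit at the point. Since $\dot\zeta$ is bounded, $\zeta$ has the limits $0$ and $\infty$ along the two ends of the curve $t\mapsto t-i/\jb t$. Both ends lead to the boundary point $\infty$, a contradiction.
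\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th3}]
Suppose that \eqref{cl} is also LES and that \eqref{logc} fails. Then there is $c>0$ such that $R_j\leq(c\log j)^j$ for all $j$ in an infinite set $\mathcal J$. Fix a trajectory with $z(0)\neq0$. There is $\gamma>0$ with $\norm{x(t)}\leq Ce^{-\gamma t}$ for $t\geq0$. Fix also a Schwartz function $\phi$ with integral $1$ and spectrum in $[-1,1]$. Let $\kappa:=\int|t\phi(t)|\,dt$, and choose $a>8\pi e\kappa c$ and an integer $N\geq a/\gamma$.

We first use the smoothness of $\nu$ to remove the slowly decaying part of $v$. Let $\mathcal L$ be the Lie derivative along \eqref{cl}. The vector field vanishes at $0$, so $\mathcal L$ preserves the space of smooth complex functions that are $O(\norm x^N)$ at $0$. This space has finite codimension. Let $\mathsf p$ be the characteristic polynomial of $\mathcal L$ on the quotient, and let $l$ be its degree. By the Cayley--Hamilton theorem, $\mathsf p(\mathcal L)(w^*B\nu)=O(\norm x^N)$. So $g:=\mathsf p(D)v$ is bounded on $\R$ and is $O(e^{-at})$ at $+\infty$. After multiplying $\mathsf p$ by a small constant, we have
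\[
|g(t)|\leq\tfrac12\min(1,e^{-at}),\qquad t\in\R.
\]

We claim that $g\equiv0$. Let $j\in\mathcal J$ be large. By \eqref{kol}, $\norm{g^{(j-l)}}_\infty\leq C(c\log j)^j$. Put $\sigma:=e\kappa c\log j$, and let $\Pi$ be convolution with $\sigma\phi(\sigma\,\cdot)$. This operator commutes with $D$ and satisfies $\norm{f-\Pi f}_\infty\leq(\kappa/\sigma)\norm{\dot f}_\infty$. The function $g_j:=g-(\mathrm{Id}-\Pi)^{j-l}g$ has spectrum in $[-\sigma,\sigma]$, and
\[
\norm{g-g_j}_\infty\leq C(\kappa/\sigma)^{j-l}(c\log j)^j\leq Ce^{-j}(\log j)^l\leq\tfrac12e^{-a\sqrt j}.
\]
Hence $|g_j|\leq1$ on $\R$, and $|g_j(t)|\leq e^{-at}$ for $0\leq t\leq\sqrt j$.

Fix $t_0\in\R$ and let $t_1:=|t_0|+1$. If $|\zeta-t_0|=1$ and $t\geq t_1$, then $|t-\zeta|\leq2t$. For large $j\in\mathcal J$, \eqref{poisson} thus gives, on this circle,
\[
\log|g_j(\zeta)|\leq|\mathrm{Im}\,\zeta|\Big(e\kappa c\log j-\frac a{4\pi}\log\frac{\sqrt j}{t_1}\Big).
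\]
The factor in parentheses tends to $-\infty$ by the choice of $a$. Since $\log|g_j|$ is subharmonic, averaging over the circle shows that $g_j(t_0)\to0$. So $g(t_0)=0$, and the claim is proved.

Thus $v$ is a solution of $\mathsf p(D)v=0$ that is bounded on $\R$, hence a finite sum of exponentials with imaginary exponents. As it tends to $0$ at $+\infty$, it vanishes identically. This contradicts $z(0)\neq0$.
\end{proof}

\section{Examples}\label{sec:ex}

We revisit the two systems simulated in \cite{LCC1}.

\subsection{The triple integrator}

Consider $\dot x_1=x_2$, $\dot x_2=x_3$, $\dot x_3=u$. In the coordinates $(x_3,x_2,x_1)$ this is a single real block, and Step 1 of Section \ref{ss:band} gives
\[
T=\begin{pmatrix}1&0&0\\0&\eps^{-2}&0\\-\eps^{-4}&0&\eps^{-6}\end{pmatrix},\qquad
\Sigma=\begin{pmatrix}0&-\eps^2&0\\\eps^2&0&0\\0&0&0\end{pmatrix}.
\]
Here $X(s)B=0$, so $\Phi=Z$. Up to scaling, a time shift and the correction of Lemma \ref{lem:band}, the closed-loop positions are
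\[
x_1=\ell\eps^{-4}(-\theta_0\cos\phi+\theta_1\sin\phi)+\theta_2\,\ell\eps^{-6},\qquad\dot\phi=\eps^2,\quad\norm\theta=1.
\]
By Theorem \ref{th1}, one smooth feedback achieves $|U^{(j)}|\leq2\cdot10^{-j}$ for all $j$, whereas the bounds $2/j!$ cannot be met. By Theorem \ref{th3}, local exponential stability is compatible with the bounds $2(\log(j+2))^{2j}$. It is not compatible with $2(\log(j+2))^j$, nor with any constant sequence.

\subsection{The harmonic oscillator}

Consider $\dot x_1=5x_2$, $\dot x_2=-5x_1+u$, for which $\omega_*=5$. For every finite $p$, the results of \cite{LCC1} provide a global stabilizer with $|U^{(j)}|\leq2$ for $j\leq p$. By Theorem \ref{th2}, no single feedback does this for all $j$. The same theorem shows that the bounds
\[
R_j=\frac{2\cdot5^j}{(j+1)^a}
\]
are feasible if and only if $a<1$.

\end{document}
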